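\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathrm{E}}

\title{Nearly sharp bounds for estimating the number of generalized singular values in an interval from the cross-product pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CJ-FEAST GSVDsolver of Jia and Zhang needs an estimate of the number $n_{gv}$ of generalized singular values of $(A,B)$ in an interval. Their analysis asks for about $\kappa^2/n_{gv}$ samples, where $\kappa$ is the condition number of $[A^T,B^T]^T$. We determine, up to logarithmic factors, how far this can be improved by adaptive randomized algorithms with exact black-box access to $(A^TA,B^TB)$, including all shifted solves and spectral projectors. We assume known bounds on the extreme singular values of $[A^T,B^T]^T$ and no generalized singular value at an end of the interval. For fixed relative accuracy and confidence, and $n_{gv}$ of order $N$, the worst-case number of operator applications is $\min\{N,1+(\kappa^2/N)^{1/4}\}$ up to a power of $\ln N$. Without information on $n_{gv}$, it is $\kappa^{2/5}$ up to a power of $\ln\kappa$. A constant number suffices if $A^T$ and $B^T$ can also be applied. Thus the GSVD and its cross-product eigenvalue problem differ in complexity even in exact arithmetic.
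\end{abstract}

\section{Introduction}

The generalized singular value decomposition (GSVD) goes back to Van Loan \cite{vl} and to Paige and Saunders \cite{ps}. Let $A$ and $B$ be real matrices with $n$ columns such that $Z=[A^T,B^T]^T$ has full column rank, and write
\[
H=A^TA+B^TB,\qquad S=H^{-1}(A^TA-B^TB).
\]
The generalized singular values are ratios $c_i/s_i$ with $c_i^2+s_i^2=1$, and $S$ has the eigenvalues $2c_i^2-1$. Fix $0<c_{\min}<c_{\max}<1$, and suppose that no $c_i$ equals $c_{\min}$ or $c_{\max}$. Let $n_{gv}$ be the number of $c_i$ between them, and let $P_S$ be the corresponding spectral projector of $S$. Then $n_{gv}=\tr(P_S)$.

Solvers of FEAST type \cite{pol} need an estimate of this number in order to choose their subspace dimension. A common approach applies Hutchinson's estimator \cite{hut} to an approximate projector \cite{dps,fts}. Jia and Zhang \cite{jz} do so for the GSVD with a Chebyshev--Jackson (CJ) approximation of $P_S$. Since $P_S$ is oblique, their sample number for relative error $\epsilon$ and failure probability $\delta$ involves the condition number $\kappa$ of $Z$. It is approximately
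\begin{equation}\label{eq:jz}
8\epsilon^{-2}\,\frac{\kappa(\kappa+2\epsilon)}{n_{gv}}\,\ln\frac2\delta .
\end{equation}
Their estimator uses $A$ and $B$ only through $(A^TA,B^TB)$, as contour integral estimators for that pair do. We ask how much of the dependence on $\kappa$ is forced by this kind of access.

Lower bounds are known for the trace of a symmetric matrix \cite{wwz} and for the rank of an orthogonal projector \cite{sw}, and the effect of withholding transposes is studied in \cite{hht}. We know of no published lower bound in terms of $\kappa$ for the present problem. The closest technique is the reduction of adaptive algorithms to block Krylov data by Chewi et al.\ \cite{chewi}, refined for spectral sums by Derezi\'nski, Epperly and Meyer \cite{dem}. It replaces $q$ products by about $q^2$, so it needs a dimension above $q^2$; Theorem 2.4 of \cite{dem} assumes a dimension of order at least $q^6$. The Wishart method of Braverman et al.\ \cite{bhsw} allows $q$ proportional to the dimension, but it prescribes the spectrum.

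In this paper we show that, for fixed $\epsilon$ and $\delta$, the cost \eqref{eq:jz} can be reduced to its fourth root. Up to logarithmic factors, the only further saving comes from computing the whole range of $P_S$ when that is cheaper. The two costs meet at $n_{gv}=\kappa^{2/5}$. To obtain this exponent we need a lower bound that is valid when the number of products is close to the dimension, for a spectrum with large multiplicities near one point. Theorem \ref{thm:mask} supplies it.

Section \ref{sec:pre} defines the model and states the results. Section \ref{sec:up} gives the estimators. Section \ref{sec:mask} proves the theorem just mentioned, and Section \ref{sec:low} applies it to explicit matrix pairs. Section \ref{sec:con} concludes.

\section{Preliminaries and main results}\label{sec:pre}

\subsection{Preliminaries}

For $\kappa\ge4$, let $\mathcal C(\kappa)$ consist of the pairs as above for which the singular values of $Z$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Known bounds on the extreme singular values can be brought to this form by scaling $A$ and $B$ together.

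A \emph{call} applies one of
\[
f(S),\qquad f(S)^T,\qquad H,\qquad H^{-1}
\]
to a real vector, where $f:[-1,1]\to\C$ is arbitrary. A \emph{cross-product algorithm} knows $n$, $\kappa$ and the interval, and learns about $(A,B)$ only through calls. It may be adaptive and randomized. Arithmetic is exact, and all work other than calls is free. A product with $P_S$ or with a CJ approximation of any degree is one call. A product with $A^TA$, $B^TB$ or $(A^TA-\lambda B^TB)^{-1}$ takes two.

The letter $C$ denotes absolute constants. We use two published results.

\begin{lemma}[Cortinovis and Kressner \cite{ck}]\label{lem:ck}
Let $G$ be real symmetric, and let $g_1,\dots,g_M$ be independent standard Gaussian vectors. If $M\ge4a^{-2}(\|G\|_F^2+a\|G\|)\ln(2/\delta)$, then $|M^{-1}\sum_i g_i^TGg_i-\tr G|<a$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}[Carbery and Wright \cite{cw}]\label{lem:cw}
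A real polynomial $f\ne0$ of degree at most two in independent standard Gaussian variables satisfies $\Pr(|f|\le a(\E f^2)^{1/2})\le C\sqrt a$ for all $a>0$.
\end{lemma}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $\kappa\ge4$, and let $N$ be a positive integer.

(i) For $\epsilon,\delta\in(0,1)$, there is a cross-product algorithm that makes at most
\[
C\epsilon^{-2}\ln(2/\delta)\,\min\{N,\ 1+\kappa^{1/2}N^{-1/4}\}
\]
calls and estimates $n_{gv}$ to relative error $\epsilon$ with probability at least $1-\delta$, for every pair in $\mathcal C(\kappa)$ with $N\le n_{gv}\le5N$.

(ii) Let $N$ exceed an absolute constant. Suppose that a cross-product algorithm estimates $n_{gv}$ within a factor two with probability at least $2/3$, for every pair in $\mathcal C(\kappa)$ with $n\le6N$ and $n_{gv}\in\{N,5N\}$. Then its worst-case number of calls exceeds
\[
\min\{N,\ \kappa^{1/2}N^{-1/4}\}\big/(\ln N)^{100}.
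\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $q(\kappa)$ be the least worst-case number of calls with which a cross-product algorithm estimates $n_{gv}$ within a factor two, with probability at least $2/3$, on all of $\mathcal C(\kappa)$. For sufficiently large $\kappa$,
\[
\kappa^{2/5}/(\ln\kappa)^{100}\le q(\kappa)\le C\kappa^{2/5}.
\]
If products with $A^T$ and $B^T$ are also allowed, a constant number of calls and products suffices.
\end{corollary}

\begin{remark}
For $\kappa\ge N^{5/2}$, part (ii) says that a rough count costs as many calls, up to logarithmic factors, as recovering $A^TA$ and $B^TB$ entirely. The hard pairs have only two distinct generalized singular values, which may be placed anywhere inside and outside the interval. The difficulty is therefore unrelated to small gaps or to the CJ series degree.
\end{remark}

\section{Two estimators}\label{sec:up}

Let $P=f(S)$ with $0\le f\le1$. This covers $P_S$ and its CJ approximations. The matrix $\Pi=H^{1/2}PH^{-1/2}$ is symmetric, with $\|\Pi\|\le1$ and $\|\Pi\|_F^2\le\tr P$.

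For odd $d$, let $T_d$ be the Chebyshev polynomial, and define
\[
\sigma(x)=\frac1{I_d}\int_0^{(x+1/x)/(2\sqrt\kappa)}\frac{T_d(y)^2}{y^2}\,dy,\qquad
I_d=\int_0^1\frac{T_d(y)^2}{y^2}\,dy,\qquad e=1-\sigma^2 .
\]
Since $\sigma$ is an odd Laurent polynomial, $e$, $x\sigma$ and $\sigma(1+e)/x$ are Laurent polynomials in $x^2$. Substituting $H$ for $x^2$ in them gives matrices $K_0$, $K_1$ and $K_2$. Put
\[
\widetilde P=K_0PK_0+K_1PK_2 .
\]

\begin{theorem}\label{thm:up}
Let $(A,B)\in\mathcal C(\kappa)$ and $\varrho=2+100\kappa/d^2$. Then
\[
\tr\widetilde P=\tr P,\qquad \|\widetilde P\|\le\varrho,\qquad \|\widetilde P\|_F^2\le\varrho^2\tr P .
\]
A product with $\widetilde P$ takes two products with $P$ and $O(d)$ with $H^{\pm1}$.
\end{theorem}

\begin{proof}
The traces agree because $e^2+\sigma^2(1+e)=1$. From $|T_d(\sin\phi)|=|\sin d\phi|$ we get $|T_d(y)|\ge2dy/\pi$ on $[0,1/d]$, so $I_d\ge4d/\pi^2$. For $x\in[\kappa^{-1/2},\kappa^{1/2}]$ it follows that $0\le\sigma\le1$ and
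\[
0\le e\le2(1-\sigma)\le\frac{2}{I_d}\cdot\frac{2\sqrt\kappa}{x+1/x}\le\frac{10\sqrt\kappa}{d\,(x+1/x)} .
\]
With all functions evaluated at $H^{1/2}$, we have
\[
\widetilde P=(e/x)\,\Pi\,(xe)+\sigma\,\Pi\,\sigma(1+e).
\]
This gives both norm bounds. The exponents of $H$ in the $K_i$ are at most $3d$ in modulus.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and of the upper bounds in Corollary \ref{cor:main}]
Suppose that $n_{gv}\ge N$. Take $P=P_S$ and the least odd $d\ge\kappa^{1/2}N^{-1/4}$, so that $\varrho\le102\sqrt N$. Apply Lemma \ref{lem:ck} to the symmetric part of $\widetilde P$ with $a=\epsilon n_{gv}$. It shows that $C\epsilon^{-2}\ln(2/\delta)$ samples suffice, each at $O(d)$ calls.

Alternatively, the images of $j$ Gaussian vectors under $P_S$ have rank $\min\{j,n_{gv}\}$ almost surely. Taking $j=5N$ completes part (i). For the corollary, take $j=N=\lceil\kappa^{2/5}\rceil$, return the rank if it is below $N$, and otherwise use $\widetilde P$.

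Finally, $ZP_SH^{-1}Z^T$ is an orthogonal projector of rank $n_{gv}$. Its quadratic form at $g$ is $y^TP_SH^{-1}y$ with $y=Z^Tg$. By Lemma \ref{lem:ck}, a constant number of such samples suffices.
\end{proof}

The last estimator is the classical one for an influence matrix \cite{hut}, and we claim no novelty for it.

\section{An undetectable perturbation of Gram matrices}\label{sec:mask}

\subsection{The setting}

We work over $\C$, with vector Laurent polynomials $w\in\C[z,z^{-1}]^b$. For a subspace $\V$, put $\V'=\{w\in\V:zw\in\V\}$. A Hermitian form $\Gamma$ on $\V$ is \emph{invariant} if $\Gamma(zw,zw')=\Gamma(w,w')$ for $w,w'\in\V'$.

A \emph{Gram procedure} explores an invariant form on $\C[z,z^{-1}]^b$. It starts with the space $\V=\C^b$ of constants and is always shown the restriction of the form to $\V$. In each of $t$ steps, it chooses $w\in\V$ and a sign such that $z^{\pm1}w\notin\V$, and adjoins $z^{\pm1}w$ to $\V$. Its choices are measurable functions of what it has been shown. We call everything it is shown its \emph{transcript}.

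At the end $\dim\V=b+t$, and $\dim\V'\ge t$ because every step enlarges $\V'$. For $\zeta\ne0$, the evaluation $E_\zeta w=w(\zeta)$ maps $\V$ onto $\C^b$ and annihilates $(z-\zeta)\V'$. Hence
\begin{equation}\label{eq:ker}
\dim\V'=t,\qquad \ker E_\zeta=(z-\zeta)\V' .
\end{equation}

Let $k$ be a large integer, and set
\[
p=\lceil10\log_2k\rceil,\qquad \omega=p^5,\qquad \nu=\omega^2t .
\]
For $0\le l\le L=\lceil2\log_2k\rceil$, put $\eta_l=2^{-l}/p$ and
\[
\Z_l=\{\exp(\mathrm i\eta_lx_j):1\le j\le2p\},\qquad x_j=\cos\frac{(2j-1)\pi}{4p}.
\]
Then $\eta_l/(4p)\le|\zeta-1|\le\eta_l$ on $\Z_l$. Let $\Z=\{1\}\cup\bigcup_l\Z_l$, so that $|\Z|<p^2$, and define the unitary matrix
\[
O=O_0\oplus\bigoplus_{\zeta\in\Z}\zeta I_k ,
\]
where $O_0$ is Haar distributed of order $\nu-1$.

Let $G$ be an independent standard complex Gaussian matrix with $b$ columns and conforming row blocks $G_0,G_\zeta$. For $w=\sum_jw_jz^j$, write $\hat w=\sum_jO^jGw_j$. The form
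\[
\Gamma(w,w')=\hat w^*\hat w'=\Gamma_0(w,w')+\sum_{\zeta\in\Z}w(\zeta)^*W_\zeta w'(\zeta),\qquad W_\zeta=G_\zeta^*G_\zeta,
\]
is invariant. Here $\Gamma_0$ is the contribution of the Haar block. For a Hermitian $D\in\C^{b\times b}$ and $\theta>0$, another invariant Hermitian form is
\begin{equation}\label{eq:delta}
\Delta(w,w')=w(e^{-\theta})^*Dw'(e^{\theta})+w(e^{\theta})^*Dw'(e^{-\theta})-2w(1)^*Dw'(1).
\end{equation}

\begin{theorem}\label{thm:mask}
Suppose that
\[
1\le b\le t\le k/\omega^2,\qquad \|D\|\le\omega k,\qquad \theta t\le\omega^{-19}k^{-1/4}.
\]
Then the transcripts of a $t$-step Gram procedure on $\Gamma+\Delta$ and on $\Gamma-\Delta$ have total variation distance $o(1)$ as $k\to\infty$, uniformly in the procedure and in the other parameters.
\end{theorem}

The Haar block will prevent the procedure from finding many approximate eigenvectors of $O$ near $1$. This will let us write $\Delta$ as a small change of the $W_\zeta$ plus a tiny change of $\Gamma_0$. Throughout the section, the hypotheses of the theorem hold and $k$ is sufficiently large. An event is called \emph{likely} if its probability is $1-O(1/\omega)$.

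\begin{lemma}\label{lem:int}
Fix $l$, and let $f$ range over the Laurent polynomials with exponents in $(-p,p)$. For complex $s$ with $|s|\le\eta_l/p$, there are weights $|\alpha_\zeta(s)|\le C$ such that $f(e^s)=\sum_{\zeta\in\Z_l}\alpha_\zeta(s)f(\zeta)$. If $\theta\le\eta_l/p$, there are real weights such that
\[
f(e^\theta)+f(e^{-\theta})-2f(1)=\sum_{\zeta\in\Z_l}\beta_{l,\zeta}f(\zeta),\qquad|\beta_{l,\zeta}|\le C(p\theta/\eta_l)^2 .
\]
\end{lemma}

\begin{proof}
Interpolate the polynomial $z^pf$ on $\Z_l$, and put $s=\mathrm i\eta_lx$. Each of the $2p-1$ factors of a Lagrange polynomial is $1+O(1/p)$ times the corresponding factor for the nodes $x_j$. The Lagrange polynomials for those nodes are
\[
\frac1{2p}\Bigl(1+2\sum_{i=1}^{2p-1}T_i(x_j)T_i(x)\Bigr),
\]
and they are bounded by $C$ for $|x|\le1/p$. This bounds the analytic functions $\alpha_\zeta$.

The function $\alpha_\zeta(s)+\alpha_\zeta(-s)-2\alpha_\zeta(0)$ has a double zero at $0$, so Schwarz's lemma gives the second bound. The functional in question is real on real trigonometric polynomials, so we may take the real parts of its weights.
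\end{proof}

\subsection{A planted eigenvector}

Say that a unitary $O^+$ of order $\nu$ is \emph{planted at} $\zeta$, where $|\zeta|=1$, if $O^+\psi=\zeta\psi$ for a uniformly random unit vector $\psi$ and $O^+$ is Haar distributed on $\psi^\perp$.

Consider an algorithm that forms $3t$ products with $O^+$ or its adjoint, none of them implied by earlier ones. At the end it knows $O^+$ on a subspace $\D$ of dimension $3t$. With $\Pi_\D$ the orthogonal projector, put
\[
Q=O^+\Pi_\D,\qquad F_\zeta=(I-\zeta Q^*)^{-1}.
\]
If $O^+\psi=\zeta\psi$, then $(I-\zeta Q^*)\psi=\Pi_{\D^\perp}\psi$.

The proof of the next lemma uses the reduction of a Haar matrix by reflections, and the independent factors that it produces. Both ideas are from \cite{bhny,bnn}.

\begin{lemma}\label{lem:plant}
(i) If $O^+$ is Haar distributed and $0<s\le1$, then the expected number of singular values of $I-\zeta Q^*$ in $[0,s]$ is at most $4\nu s$.

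(ii) If $O^+$ is planted at $\zeta$, then $\|\Pi_\D\psi\|^2\le1/2$ is likely. Moreover, the joint law of the algorithm's data and the line $\C\psi$ is within total variation $O(1/\omega)$ of the following \emph{reference law}: run the algorithm on a Haar matrix, and take the line $\C F_\zeta\xi$ with $\xi$ standard Gaussian in $\D^\perp$.
\end{lemma}

\begin{proof}
(i) Given the data, $O^+$ has the same law as $Q+e^{\mathrm i\phi}(O^+-Q)$ for every $\phi$. Averaging over $\phi$ shows that, for $|z|<1$, the conditional mean of $(I-z(O^+)^*)^{-1}$ is $(I-zQ^*)^{-1}$. Hence
\[
\E\|(I-zQ^*)^{-1}\|_F^2\le\E\|(I-z(O^+)^*)^{-1}\|_F^2=\frac{\nu}{1-|z|^2}.
\]
Take $z=(1-s)\zeta$. Each singular value in question contributes at least $(2s)^{-2}$ to the squared norm on the left.

(ii) We may assume $\zeta=1$. Consider one product $w=O^+v$ with $\|v\|=1$, in dimension $d$. Write $\C\psi=\C(x+\bar av)$ with a unit vector $x\perp v$. Then $x$ is uniform, and $a$ is independent of it with density $(d-1)\pi^{-1}(1+|a|^2)^{-d}$.

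Put $f=(v-ax)/\sqrt{1+|a|^2}$, a unit vector in $\psi^\perp$. Then
\[
w=v+(O^+f-f)/\sqrt{1+|a|^2},
\]
and $\beta=f^*O^+f$ has density $(d-2)\pi^{-1}(1-|\beta|^2)^{d-3}$. The coordinates $w_0=v^*w$ and $w_1=x^*w$ satisfy
\[
1-w_0=\frac{1-\beta}{1+|a|^2},\qquad w_1=a(1-w_0),\qquad 1-|w_0|^2-|w_1|^2=\frac{1-|\beta|^2}{1+|a|^2}.
\]
The real Jacobian of $(w_0,w_1)\mapsto(a,\beta)$ is $(1+|a|^2)^2|1-w_0|^{-2}$, and the rest of $w$ is uniformly oriented. So, relative to independent uniform $w$ and $x$, the pair $(w,x)$ has density
\begin{equation}\label{eq:onestep}
|1-v^*w|^{-2}(1+|a|^2)^{-1}.
\end{equation}

Let $R$ be the unitary reflection that fixes $(w-v)^\perp$ and sends $w$ to $v$. It fixes $\psi$. Given $w$ and $\psi$, the restriction of $RO^+$ to $v^\perp$ fixes $x$ and is otherwise Haar distributed. Further products with $O^+$ amount to products with this restriction.

A product with the adjoint is treated in the same way, with $v$ and $w$ interchanged in the computation. Indeed, $R$ maps the projection of $\psi$ on $w^\perp$ to its projection on $v^\perp$. For an unplanted Haar matrix, each answer is uniform and the restriction is again Haar distributed.

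Iterating \eqref{eq:onestep}, we find that the planted law has density
\[
\Lambda\,\|\Pi_{\D^\perp}\psi\|^2,\qquad \Lambda=\prod_{j=1}^{3t}|1-v_j^*w_j|^{-2},
\]
relative to the reference law, where $(v_j,w_j)$ is the pair at the $j$th reduction. Under the reference law, the $v_j^*w_j$ are independent, and each is a coordinate of a uniform unit vector in a dimension $d\ge\nu/2$. Expanding in power series and using $\E|v^*w|^{2i}=\binom{d+i-1}{i}^{-1}$ gives
\[
\E|1-v^*w|^{-2}=\frac{d-1}{d-2},\qquad \E|1-v^*w|^{-4}=\frac{(d-1)(d-2)}{(d-3)(d-4)}.
\]
Thus $\E|\Lambda-1|=O(\sqrt{t/\nu})=O(1/\omega)$. The density is at most $\Lambda$, so the total variation distance is at most $\E|\Lambda-1|$. It is then likely, under either law, that the density is at least $3/4$ and that $\Lambda\le3/2$. This gives $\|\Pi_{\D^\perp}\psi\|^2\ge1/2$.
\end{proof}

\subsection{Approximate eigenvectors}

\begin{lemma}\label{lem:width}
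Run a Gram procedure on $\Gamma$, and give the final space $\V$ the inner product $\Gamma$. With probability $1-O(1/p)$, the following hold.

(a) $W_\zeta\succeq\frac k2I$ for all $\zeta\in\Z$, and $G^*G\preceq2p^2kI$.

(b) $\Gamma\preceq k^2\Gamma_0$ on $\V$.

(c) For every $s>0$, the map $w\mapsto(z-1)w$ from $\V'$ to $\V$ has at most $\omega^{14}\nu s$ singular values in $[0,s]$.
\end{lemma}

\begin{proof}
Part (a) is the standard bound on the extreme singular values of a Gaussian matrix, since $b=o(k)$ and $G$ has at most $p^2k$ rows.

Fix $\zeta_0\in\Z$. Join the first coordinate of its block to the Haar block, and rotate these $\nu$ coordinates by an independent Haar matrix. This produces a matrix $O^+$ planted at $\zeta_0$. The rotated $G$ is Gaussian and independent of $(O^+,\psi)$.

An algorithm $\mathsf A$ that is given this $G$ can run the Gram procedure by means of products with $O^+$ and its adjoint. For every $w\in\V$ it knows $\hat w$, and in particular its part $\hat w^+\in\C^\nu$. With $2t$ more products, it ensures that all these $\hat w^+$ lie in $\D$. If $\mathsf A$ is run instead on a matrix planted at another $\zeta\in\Z$, it performs the Gram procedure for $O$ with one eigenvalue moved from $\zeta_0$ to $\zeta$.

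In either case, the procedure sees the rows of a scalar block of $G$ only through their Gram matrix. Therefore
\begin{equation}\label{eq:sym}
\parbox{0.8\linewidth}{given $\Gamma_0$ and the Gram matrices of all scalar blocks, the planted coordinate is distributed as a uniformly random direction in its block.}
\end{equation}

To prove (b), let $w\in\V$ maximize $w(\zeta_0)^*W_{\zeta_0}w(\zeta_0)/\Gamma_0(w,w)$. By \eqref{eq:sym} and Lemma \ref{lem:plant}(ii), it is likely that
\[
\frac{w(\zeta_0)^*W_{\zeta_0}w(\zeta_0)}{k\omega}\le|\psi^*\hat w^+|^2\le\|\hat w^+\|^2-|\psi^*\hat w^+|^2=\Gamma_0(w,w).
\]
Summing over the fewer than $p^2$ choices of $\zeta_0$ gives (b).

For (c), fix $l$, and put $\eta=\eta_l$ and $s=\eta/\omega^5$. Let $V$ be an orthonormal basis of the right singular subspace for the singular values in $[0,s]$, and let $\ell$ be its size. We claim that
\begin{equation}\label{eq:claim}
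\Pr(\ell>\omega^8\nu\eta)=O(p^3/\omega).
\end{equation}
A union bound over $l$ then gives (c) at the values $s=\eta_l/\omega^5$, with $\omega^{13}$ in place of $\omega^{14}$. Intermediate values follow by monotonicity, smaller ones from $\omega^8\nu\eta_L<1$, and larger ones from $\dim\V'\le\nu$.

The matrix $\hat V$ has orthonormal columns, and $\|(O-I)\hat V\|\le s$. So at most $\ell/4$ of its squared Frobenius norm belongs to eigenvalues farther than $2s$ from $1$. It is likely that $O_0$ has at most $\omega\nu s$ eigenvalues within $2s$ of $1$, and each of them carries at most $1$. If also $\ell>\omega^8\nu\eta$, then the block of some $\zeta_0\in\Z$ with $|\zeta_0-1|\le2s$ carries an amount $a\ge\ell/(2p^2)$. For each fixed $\zeta_0$, we show that these two inequalities hold together with probability $O(p/\omega)$.

\emph{Step 1: concentration.} Use the algorithm $\mathsf A$ for $\zeta_0$. Put
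\[
y=\|\psi^*\hat V^+\|^2,\qquad \mu=\frac{a-y}{k-1}.
\]
The number $\mu$ is the mean squared norm of the other rows of the block, so $\mathsf A$ knows it. By \eqref{eq:sym}, $y$ is conditionally distributed as $x^*Mx$, where $x\in\C^k$ is a uniform unit vector, $0\preceq M\preceq I$ and $\tr M=a$. Its mean is $a/k$, and its variance is at most $a/k^2$. By Chebyshev's inequality and Lemma \ref{lem:cw}, it is likely that
\[
|y-a/k|\le\sqrt{\omega a}/k,\qquad y\ge a/(2k\omega^2).
\]
It therefore suffices to bound the probability of the event
\begin{equation}\label{eq:A}
\ell>\omega^8\nu\eta,\qquad k\mu\ge\frac{\ell}{4p^2},\qquad y\ge\frac{\mu}{\omega^3},\qquad |y-\mu|\le\frac{\omega\mu}{\sqrt\ell}.
\end{equation}
This event depends only on the data of $\mathsf A$ and on $\C\psi$. By Lemma \ref{lem:plant}(ii), we may bound it under the reference law.

\emph{Step 2: low rank.} Under that law, let $Y_\zeta$ be the restriction of $(\hat V^+)^*F_\zeta$ to $\D^\perp$. For the line $\C F_\zeta\xi$ we have $y=\|Y_\zeta\xi\|^2/\|F_\zeta\xi\|^2$, and it is likely that $\nu/4\le\|F_\zeta\xi\|^2\le4\nu$.

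Suppose for the moment that $\mathsf A$ is run on a matrix planted at $\zeta\in\Z_l$. The block of $\zeta$ then carries at most $(4ps/\eta)^2\ell$. By \eqref{eq:sym} and Markov's inequality, $y\le16p^2\omega^{-9}\ell/k$ is likely. Transfer this event to the reference law, and apply Lemma \ref{lem:cw} to $\|Y_\zeta\xi\|^2$. With probability $1-O(p/\omega)$, we obtain
\begin{equation}\label{eq:Y}
\|Y_\zeta\|_F^2\le64p^2\omega^{-7}\nu\ell/k\qquad\text{for all }\zeta\in\Z_l .
\end{equation}

By Lemma \ref{lem:plant}(i), two more properties hold with probability $1-O(p/\omega)$. First, $\|F_\zeta\|\le k^2$ on $\Z_l$. Second, $F_{\zeta_0}Q^*$ is the sum of a matrix of rank at most $\omega\nu\eta$ and one of norm at most $1/(4\eta)$. Its $p$th power is then within $(4\eta)^{-p}$ of a matrix of rank at most $r=p\lfloor\omega\nu\eta\rfloor$.

The resolvent identity gives
\[
F_\zeta=\sum_{i<p}(\zeta-\zeta_0)^i(F_{\zeta_0}Q^*)^iF_{\zeta_0}+(\zeta-\zeta_0)^p(F_{\zeta_0}Q^*)^pF_\zeta ,
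\]
and $|\zeta-\zeta_0|\le2\eta$ on $\Z_l$. Use the weights of Lemma \ref{lem:int} for the point $\zeta_0$. It follows that $F_{\zeta_0}-\sum_\zeta\alpha_\zeta F_\zeta$ is within $Cp2^{-p}k^2$ of a matrix of rank at most $r$. Together with \eqref{eq:Y} and $\|\hat V^+\|\le1$, this shows that on the event \eqref{eq:A},
\[
Y_{\zeta_0}=Y'+Y'',\qquad\operatorname{rank}Y'\le r,\qquad \|Y''\|_F^2\le Cp^4\omega^{-7}\nu\ell/k\le\omega^{-5}\nu\mu .
\]

\emph{Step 3: anticoncentration.} Fix data for which this decomposition and the first two conditions of \eqref{eq:A} hold, so that only $\xi$ is random. If $r=0$, then $y\le4\omega^{-4}\mu$ is likely, and this excludes \eqref{eq:A}.

Let $r\ge1$, and note that $r\le\ell\le\nu/8$. Consider the Hermitian form
\[
\xi^*M\xi=\|Y_{\zeta_0}\xi\|^2-\mu\|F_{\zeta_0}\xi\|^2
\]
on $\D^\perp$. Since $\|F_{\zeta_0}\xi\|\ge\|\xi\|$ and $\dim\D^\perp\ge\nu/2$, its trace on $\ker Y'$ is at most $-\nu\mu/4$. That subspace has codimension at most $r$. Hence
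\[
\frac{\nu\mu}4\le|\tr M|+\sqrt r\,\|M\|_F\le\sqrt{2r}\,\bigl(\E|\xi^*M\xi|^2\bigr)^{1/2}.
\]
By Lemma \ref{lem:cw}, it is likely that
\[
|y-\mu|=\frac{|\xi^*M\xi|}{\|F_{\zeta_0}\xi\|^2}\ge\frac{\mu}{16\omega^2\sqrt{2r}}.
\]
With the last condition in \eqref{eq:A}, this gives $\ell\le512\omega^6r\le\omega^8\nu\eta$, contrary to the first condition. So \eqref{eq:A} has probability $O(p/\omega)$, which proves \eqref{eq:claim}.
\end{proof}

\subsection{Splitting the perturbation}

\begin{lemma}\label{lem:split}
Suppose that (a) and (c) of Lemma \ref{lem:width} hold. Then there are Hermitian matrices $D_\zeta$ and an invariant Hermitian form $\Delta'$ on $\V$ such that
\begin{equation}\label{eq:split}
\Delta=\sum_{\zeta\in\Z}E_\zeta^*D_\zeta E_\zeta+\Delta',\qquad
\sum_\zeta\|D_\zeta\|_F\le\frac{\sqrt k}{\omega},\qquad \pm\Delta'\preceq k^{-5}\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
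All norms on $\V$ refer to $\Gamma$. By (a), $\|E_\zeta\|\le\sqrt{2/k}$ on $\Z$, and the constant polynomial $w(1)$ has norm at most $2p\|w\|$. By \eqref{eq:ker}, the formula $\mathcal Lw=(w-w(1))/(z-1)$ defines an operator on $\V$. Part (c) with $s=12p\eta_l$ gives
\[
\mathcal L=\mathcal L_l'+\mathcal L_l'',\qquad \operatorname{rank}\mathcal L_l'\le\omega^{15}\nu\eta_l,\qquad\|\mathcal L_l''\|\le1/(4\eta_l).
\]
Taylor's formula reads
\begin{equation}\label{eq:taylor}
E_\zeta=\sum_{i<p}(\zeta-1)^iE_1\mathcal L^i+(\zeta-1)^pE_\zeta\mathcal L^p .
\end{equation}

Let $l_*$ be the first index with $\omega^{15}\nu\eta_{l_*}<1$. Then $1\le l_*\le L$, $\eta_{l_*}\ge1/(2\omega^{15}\nu)$ and $\theta\le\eta_{l_*}/p$. For $l\le l_*$ and Hermitian $X$, define
\[
\Delta_l[X]=\sum_{\zeta\in\Z_l}\beta_{l,\zeta}E_\zeta^*XE_\zeta .
\]

Since $\mathcal L'_{l_*}=0$, for all complex $\zeta$ with $|\zeta-1|\le\eta_{l_*}$ the operator $E_\zeta=E_1(I-(\zeta-1)\mathcal L)^{-1}$ has norm at most $1$. The remainder in \eqref{eq:taylor} then has norm at most $4^{-p}$. If these remainders are dropped, $\Delta$ and $\Delta_{l_*}[D]$ coincide by Lemma \ref{lem:int}. Therefore
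\[
\|\Delta-\Delta_{l_*}[D]\|\le Cp4^{-p}\|D\|.
\]

For $l<l_*$, let $\Pi_l$ be the orthogonal projector in $\C^b$ whose kernel is the sum of the ranges of $E_\zeta(\mathcal L^p-(\mathcal L_l'')^p)$ over $\zeta\in\Z_l\cup\Z_{l+1}$. This kernel has dimension at most $4p^2\omega^{15}\nu\eta_l\le\omega^{16}\nu\eta_l$. After multiplication by $\Pi_l$, the remainder in \eqref{eq:taylor} has norm at most $4^{-p}$ at these nodes. Lemma \ref{lem:int} now gives
\[
\|(\Delta_{l+1}-\Delta_l)[\Pi_lD\Pi_l]\|\le Cp4^{-p}\|D\| .
\]
By telescoping,
\[
\Delta=\Delta_0[D]+\sum_{l<l_*}(\Delta_{l+1}-\Delta_l)[D-\Pi_lD\Pi_l]+\Delta',\qquad\|\Delta'\|\le Cp^24^{-p}\|D\|\le k^{-5}.
\]

Here $\|D-\Pi_lD\Pi_l\|_F^2\le2\omega^{16}\nu\eta_l\|D\|^2$, and $\|D\|_F^2\le b\|D\|^2$ obeys the same bound with $l=0$. There are $O(p^2)$ coefficient matrices in all. The sum of their Frobenius norms is at most
\[
Cp^4\theta^2\omega^8\nu^{1/2}\eta_{l_*}^{-3/2}\|D\|\le\omega^{32}\theta^2\nu^2\|D\|=\omega^{36}\theta^2t^2\|D\|\le\sqrt k/\omega .\qedhere
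\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mask}]
For a fixed sequence of choices, an invariant form on $\V$ has linear coordinates. They consist of its restriction to $\C^b$ and of $b$ new inner products at each step. Put $d=\nu-1$. In these coordinates, the density of $\Gamma_0$ on the positive definite forms is
\begin{equation}\label{eq:rho}
\rho(\Gamma_0)=\mathrm{const}\cdot\frac{(\det\Gamma_0|_{\V})^{d-b-t}}{(\det\Gamma_0|_{\V'})^{d-t}}\,\exp(-\tr\Gamma_0|_{\C^b}).
\end{equation}

To see this, note that for $t=0$ it is the Wishart density. Let $a_j$ and $a_j'$ be the two determinants after $j$ steps, in nested bases, and suppose that the next step adjoins $zw$. The component of $zw$ orthogonal to $z\V'$ is uniform on a sphere in $\C^{d-j}$ with squared radius $r^2=a'_{j+1}/a'_j$. Its projection $x$ on the $b$-dimensional space $\V\ominus z\V'$ has density proportional to
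\[
r^{-2(d-j-1)}(r^2-\|x\|^2)^{d-j-b-1},\qquad\text{where } r^2-\|x\|^2=a_{j+1}/a_j .
\]
Passing from $x$ to the new inner products multiplies the density by a constant times $a_j'/a_j$. The step for $z^{-1}w$ is symmetric, since $\V'$ and $z\V'$ have the same Gram determinant. The product of these conditional densities is \eqref{eq:rho}.

A transcript determines the choices made and the final form $\widetilde\Gamma$ shown. Condition on the $W_\zeta$, multiply the conditional densities along the transcript, and then integrate out the $W_\zeta$. On the input $\Gamma+\varsigma\Delta$ with $\varsigma\in\{-1,0,1\}$, the transcript thus has density
\[
f_\varsigma=\int\rho\Bigl(\widetilde\Gamma-\varsigma\Delta-\sum_\zeta E_\zeta^*W_\zeta E_\zeta\Bigr)\prod_\zeta\rho_W(W_\zeta)\,dW_\zeta,
\]
where $\rho_W(W)$ is proportional to $(\det W)^{k-b}e^{-\tr W}$.

Whether a splitting \eqref{eq:split} exists relative to $\widetilde\Gamma$ depends on the transcript alone. If it does, fix one, and replace $W_\zeta$ by $W_\zeta\mp D_\zeta$ in the integral for $f_{\pm1}$. Write $\Gamma_0=\widetilde\Gamma-\sum_\zeta E_\zeta^*W_\zeta E_\zeta$. By the Cauchy--Schwarz inequality,
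\[
\sqrt{f_1f_{-1}}\ge\int\sqrt{\rho(\Gamma_0-\Delta')\rho(\Gamma_0+\Delta')}\,\prod_\zeta\sqrt{\rho_W(W_\zeta-D_\zeta)\rho_W(W_\zeta+D_\zeta)}\,dW_\zeta .
\]

Restrict the integral to the set where (a) and (b) of Lemma \ref{lem:width} hold. The exponential factors are unaffected by the symmetric shifts, and
\[
\prod_\zeta\frac{\rho_W(W_\zeta-D_\zeta)\rho_W(W_\zeta+D_\zeta)}{\rho_W(W_\zeta)^2}
=\prod_\zeta\det\bigl(I-(W_\zeta^{-1}D_\zeta)^2\bigr)^{k-b}\ge e^{-8/\omega^2}.
\]
Also $\pm\Delta'\preceq k^{-3}\Gamma_0$. The denominator in \eqref{eq:rho} is log-concave, so
\[
\rho(\Gamma_0-\Delta')\rho(\Gamma_0+\Delta')\ge(1-k^{-6})^{2t\nu}\rho(\Gamma_0)^2 .
\]
Both factors tend to $1$. Integrating over transcripts and using Lemmas \ref{lem:width} and \ref{lem:split}, we obtain $\int\sqrt{f_1f_{-1}}\ge1-o(1)$. Hence the total variation distance is $o(1)$.
\end{proof}

\section{The lower bound}\label{sec:low}

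\subsection{The hard pairs}

Let $H$ be positive definite, and let $J$ satisfy $J^2=I$ with $HJ$ symmetric. Then $\Pi=\frac12H^{1/2}(I+J)H^{-1/2}$ is an orthogonal projector. Choose $c_+$ inside the interval and $c_-\in(0,1)$ outside it, put $s_\pm=(1-c_\pm^2)^{1/2}$, and set
\[
A=\bigl(c_+\Pi+c_-(I-\Pi)\bigr)H^{1/2},\qquad B=\bigl(s_+\Pi+s_-(I-\Pi)\bigr)H^{1/2}.
\]
This pair has $A^TA+B^TB=H$ and $P_S=(I+J)/2$, and every $f(S)$ is a known combination of $I$ and $J$. So a call reduces to one product with $H$, $H^{-1}$, $J$ or $J^T$.

We construct complex $H$ and $J$ and regard them as real matrices of twice the order. This turns $J^*$ into $J^T$ and doubles the count. Define
\[
h(u)=\begin{bmatrix}1&0\\-u&1\end{bmatrix}\begin{bmatrix}1&u\\0&1\end{bmatrix}=\begin{bmatrix}1&u\\-u&1-u^2\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Then $\Sigma h\Sigma=h^{-1}$.

Let $\mathcal A$ be the free algebra on four symbols $\mathsf H,\mathsf H^-,\mathsf J,\mathsf J^\dagger$. Give it the adjoint operation $\dagger$ that fixes the first two symbols and swaps the last two. Let $\pi_u:\mathcal A\to\C^{4\times4}$ be the homomorphism that sends the symbols to
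\[
h\oplus h,\qquad h^{-1}\oplus h^{-1},\qquad \Sigma h\oplus I_2,\qquad h\Sigma\oplus I_2,
\]
respectively. It satisfies $\pi_u(w^\dagger)=\pi_{-\bar u}(w)^*$. Let $\chi_\pm:\mathcal A\to\C$ be the homomorphisms that send the symbols to $1,1,\pm1,\pm1$.

\begin{lemma}\label{lem:id}
Let $v=(1,-1)^T/\sqrt2$, $X=vv^T\oplus(-vv^T)$ and $\phi_u(w)=\tr(X\pi_u(w))$. Then
\[
\phi_2+\phi_{-2}-2\phi_0=2(\chi_+-\chi_-).
\]
\end{lemma}

\begin{proof}
We have $\Sigma v=-v$ and $h(0)=I$, so $\phi_0=\chi_--\chi_+$. Also $h(2)v=-v$ and $v^Th(-2)=-v^T$. Thus, in both diagonal blocks, $v$ is a common right eigenvector of the four matrices at $u=2$ and a common left eigenvector at $u=-2$. The eigenvalues are $-1,-1,1,1$ in each case. Hence $\phi_{\pm2}=0$.
\end{proof}

Given a large $N$, let $k$ be the largest integer with $6p^2k\le N$. Then $N\le7p^2k$. For a budget of $q\ge1$ calls, take $b=4q$ and $t=16q$, and suppose that $\omega^2t\le k$. Let $O$ be as in Section \ref{sec:mask}. Its order $n_O$ is at most $p^2k$.

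Put $R=\sqrt\kappa-1$ and $u(z)=R(z-z^{-1})/2$. Define $(H_\pm,J_\pm)$ as the images of $(\mathsf H,\mathsf J)$ under
\begin{equation}\label{eq:hard}
\pi_{u(O)}\oplus\chi_\pm I_{2N}.
\end{equation}
The matrix $u(O)$ is skew-Hermitian with norm at most $R$. The factorization of $h$ therefore shows that $H_\pm$ is positive definite with spectrum in $[1/\kappa,\kappa]$. Moreover, $J_\pm^2=I$, and $H_\pm J_\pm$ is Hermitian.

The two real pairs have counts $6n_O$ and $6n_O+4N$. Append $N-6n_O$ copies of the known scalar pair $(c_+,s_+)$, on which calls give no information. The resulting pairs belong to $\mathcal C(\kappa)$, have the same $n\le6N$, and have counts $N$ and $5N$.

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
At least one call is clearly needed. Suppose that an algorithm makes $q$ calls, where
\[
1\le q\le\min\{N,\kappa^{1/2}N^{-1/4}\}/(\ln N)^{100}.
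\]
Then $\omega^2t\le k$ for large $N$. Give the algorithm the instance \eqref{eq:hard} with each operator $M$ replaced by $U^*MU$, where $U$ is an independent Haar unitary matrix.

We first reduce the algorithm to one that sees only inner products, by a variant of the rotation argument in \cite{chewi}. A simulator keeps a list of vectors in the space of \eqref{eq:hard}, of which it sees only the Gram matrix. It samples $U$ gradually, as an isometry from a known subspace onto the span of the list. It answers the $i$th call, on a vector $x$, as follows.
\begin{enumerate}
\item It appends a fresh Gaussian vector $g_i$. It extends $U$ by sending the normalized new component of $x$ to that of $g_i$. If $x$ has no new component, any new unit vector is used.
\item The vector $Ux$ is now a combination of the list, with coefficients computable from the Gram matrix. The simulator appends $MUx$.
\item If $MUx$ has a new component, the simulator takes a uniformly random unit vector orthogonal to the current domain as the preimage of its normalization. It returns $U^*MUx$.
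\end{enumerate}
Given its restriction to a subspace, a Haar matrix is a uniformly random isometry between the orthogonal complements. So the answers have the correct joint law.

Next we express the Gram matrix of the list through a Gram procedure. Each $g_i$ has four parts in $\C^{n_O}$ and one in $\C^{2N}$. The former make up the $b=4q$ columns of $G$. Let $W$ be the $q\times q$ Gram matrix of the latter. It is independent of $(O,G)$, and $\|W\|\le4N$ with probability $1-o(1)$.

Every vector in the list has the form $y=\sum_iw_ig_i$, with $w_i\in\mathcal A$ acting through \eqref{eq:hard}. Its four parts in $\C^{n_O}$ are $\hat y_1,\dots,\hat y_4$, where $y_a\in\C[z,z^{-1}]^b$ has the entry $\pi_{u(z)}(w_i)_{aa'}$ in position $(i,a')$. The images of the four symbols have exponents in $[-2,2]$. Hence $16$ steps per call keep all the $y_a$ in $\V$. Redundant steps are skipped, and arbitrary steps are added at the end to reach $t=16q$.

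For two vectors $y,y'$ in the list,
\[
y^*y'=\sum_{a=1}^4\Gamma(y_a,y_a')+\sum_{i,j}W_{ij}\,\chi_\pm(w_i^\dagger w_j').
\]
Define $\theta$ by $R\sinh\theta=2$, so that $u(e^{\pm\theta})=\pm2$, and take $D=\frac14W\otimes X$. For real $\zeta>0$ we have $u(1/\zeta)=-u(\zeta)$, and therefore
\[
\sum_ay_a(1/\zeta)^*Dy_a'(\zeta)=\frac14\sum_{i,j}W_{ij}\,\phi_{u(\zeta)}(w_i^\dagger w_j').
\]
By Lemma \ref{lem:id}, with $\Delta$ as in \eqref{eq:delta},
\[
y^*y'=\sum_{a=1}^4(\Gamma\pm\Delta)(y_a,y_a')+\frac12\sum_{i,j}W_{ij}\,(\chi_++\chi_-)(w_i^\dagger w_j').
\]

Condition on $W$ and on the randomness of the algorithm and the simulator. The last sum is then known and does not involve the sign. The simulation is thus a single $t$-step Gram procedure, run on $\Gamma+\Delta$ or on $\Gamma-\Delta$. We let it make arbitrary choices on transcripts that the simulation cannot produce.

With probability $1-o(1)$ we have $\|D\|\le N\le\omega k$. Since $\theta\le2/R\le4/\sqrt\kappa$ and $\omega^{19}=p^{95}=O((\ln N)^{95})$, we also have
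\[
\theta t\le64N^{-1/4}/(\ln N)^{100}\le\omega^{-19}k^{-1/4}
\]
for large $N$. By Theorem \ref{thm:mask}, the outputs for the two signs have total variation distance $o(1)$.

A correct estimate is at most $2N$ for one sign and at least $5N/2$ for the other. Success with probability $2/3$ would therefore make the distance at least $1/3$, a contradiction.
\end{proof}

Taking $N=\lfloor\kappa^{2/5}\rfloor$ gives the lower bound in Corollary \ref{cor:main}.

\section{Conclusions}\label{sec:con}

For fixed accuracy and confidence, the cost \eqref{eq:jz} of counting in the CJ-FEAST GSVDsolver can be lowered to the order of $1+(\kappa^2/n_{gv})^{1/4}$ calls. Up to logarithmic factors, no cross-product algorithm improves in the worst case on the smaller of this quantity and $n_{gv}$. The resulting exponent of $\kappa$ is $2/5$. It drops to zero once $A^T$ and $B^T$ can be applied, so a GSVDsolver should use them to form its probe vectors.

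The lower bound is asymptotic and concerns black-box access. It does not cover methods that read matrix entries, use a Cholesky factor of $H$ on its own, or obtain the inertia from a factorization. We have not optimized the power of the logarithm, and we do not claim that the dependence on $\epsilon$ and $\delta$ in Theorem \ref{thm:main}(i) is optimal.

\end{document}
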